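# A characterization of the nonexpansive viscosity mappings for which an inertial extragradient method for equilibrium problems converges strongly

Claude

*Autonomous unpublished manuscript*

**Abstract:** A viscosity method selects one solution of a problem by means of a mapping $V$, usually a contraction. We determine which nonexpansive mappings can replace the contraction in the inertial viscosity extragradient method of Suantai et al. The bifunctions are pseudomonotone, of Lipschitz type, weakly upper semicontinuous in the first variable and convex in the second, and the step sizes are bounded away from zero. Put $G=I-V$. We call $V$ *rigid* at $u$ if every bounded sequence with $Ga_k\to Gu$ and $\langle Gu,a_k-u\rangle\to0$ converges strongly to $u$. We prove that the selected solution is unique and is the strong limit of the iterates, for all solvable problems and admissible parameters, if and only if $V$ has a fixed point and is rigid everywhere. On bounded feasible sets, strong convergence is guaranteed if and only if $V$ is rigid at its nonfixed points and demicompact at zero. An additional anchoring term removes the second requirement. No method whose iterates depend continuously on the data can remove the first. We assume neither an error bound nor an on-line rule for the inertia.

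**Keywords:** equilibrium problems; extragradient algorithm; viscosity method; nonexpansive mapping; strong convergence

**Mathematics Subject Classification:** 65K15, 47H09, 47J25

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. The equilibrium problem asks for $u\in\mathcal K$ with
$$f(u,y)\ge0,\qquad\forall y\in\mathcal K. \tag{1.1}$$
We write $S=EP(f,\mathcal K)$ for its solution set.

Tran et al. [22] studied the extragradient method for (1.1) with a pseudomonotone bifunction of Lipschitz type. Strongly convergent versions were obtained by Hieu [8] with a Halpern step and by Muangchoo [16] with the viscosity step of Moudafi [15]. Shehu et al. [19] combined the Halpern step with inertia, and Izuchukwu et al. [10] gave further inertial conditions for weak convergence. Suantai et al. [20] proposed the scheme
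$$\begin{cases}
w_i=\alpha_iV(x_i)+(1-\alpha_i)x_i+\theta_i(x_i-x_{i-1}),\\
y_i=\arg\min_{y\in\mathcal K}\{\lambda_if(w_i,y)+\frac12\|y-w_i\|^2\},\\
z_i=\arg\min_{y\in\mathcal K}\{\lambda_if(y_i,y)+\frac12\|y-w_i\|^2\},\\
x_{i+1}=(1-\tau)w_i+\tau z_i.
\end{cases}\tag{1.2}$$
Their main result [20, Theorem 3.8] asserts strong convergence to the unique point $u=P_SV(u)$. It assumes that $V$ is a contraction and that the on-line rule $\frac{\theta_i}{\alpha_i}\|x_i-x_{i-1}\|\to0$ holds. In their experiments with $V(x)=Cx$, the best value tested is $C=0.9999$. It is natural to ask what happens when the Lipschitz constant of $V$ reaches one.

For fixed point problems, Suzuki [21] showed that Meir–Keeler contractions may be used. A general nonexpansive $V$ leads to a hierarchical problem. Yamada and Ogura [23], and Cabot [4] for convex minimization, proved in finite dimensions that the distance to its solution set tends to zero. Maingé and Moudafi [12] and Marino and Xu [13] obtained strong convergence in Hilbert spaces by adding a second anchor, under further hypotheses such as an error bound for the lower-level problem. These results give sufficient conditions. We know of no earlier description of exactly which mappings $V$ work.

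In this paper we give such a description for nonexpansive $V$, under Conditions 2.6 and 3.2 below. Theorem 3.6 extends the convergence theorem of [20] beyond contractions and drops the on-line rule. It requires step sizes bounded away from zero, a restriction that is also needed in [20] (Remark 3.10). Theorems 3.7 and 3.8 construct counterexamples, all of which are convex minimization problems. Theorem 3.9 combines these results into necessary and sufficient conditions on $V$ for convergence on the whole class of problems.

## 2. Preliminaries

The bifunction $f$ is *pseudomonotone* on $\mathcal K$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in\mathcal K$. It is of *Lipschitz type* with constants $c_1,c_2>0$ if
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2,\qquad\forall x,y,z\in\mathcal H.$$
We denote the metric projection onto $C$ by $P_C$ and weak convergence by $\rightharpoonup$. Throughout, $V:\mathcal H\to\mathcal H$ is nonexpansive and $G=I-V$. We use Browder's theorem: a nonexpansive self-mapping of a nonempty bounded closed convex subset of $\mathcal H$ has a fixed point [2].

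**Lemma 2.1.** [2] Let $\varphi:\mathcal H\to\mathbb R$ be convex and lower semicontinuous, and let $\lambda>0$. The mapping
$$\operatorname{prox}_{\lambda\varphi}(w)=\arg\min_{y\in\mathcal K}\{\lambda\varphi(y)+\tfrac12\|y-w\|^2\}$$
is nonexpansive. A point $z\in\mathcal K$ equals $\operatorname{prox}_{\lambda\varphi}(w)$ if and only if
$$\lambda(\varphi(y)-\varphi(z))\ge\langle w-z,y-z\rangle,\qquad\forall y\in\mathcal K.$$

The next facts are classical. The third is the Hilbert space case of an estimate of Bruck [3].

**Lemma 2.2.** (i) $G$ is monotone and $2$-Lipschitz, and
$$\langle Gx,x-u\rangle\ge\tfrac12\|Gx-Gu\|^2+\langle Gu,x-u\rangle,\qquad\forall x,u\in\mathcal H. \tag{2.1}$$

(ii) If $a_k\rightharpoonup a$ and $Ga_k\to g$, then $Ga=g$.

(iii) If $\{a_1,\dots,a_n\}$ has diameter at most $d$ and $\|Ga_j-g\|\le\delta$ for all $j$, then $\|Gx-g\|\le\delta+\sqrt{2d\delta}$ on its convex hull.

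*Proof.* Expanding $\|Vx-Vu\|^2\le\|x-u\|^2$ gives (i). For (ii), note that $\frac12\|Ga_k-Ga\|^2\le\langle Ga_k-Ga,a_k-a\rangle\to0$. For (iii), let $x=\sum t_ja_j$ be a convex combination. By (i),
$$\tfrac12\|Gx-Ga_j\|^2\le\langle Gx-g,x-a_j\rangle+d\delta.$$
Averaging with the weights $t_j$ shows that $\|Gx-Ga_j\|^2\le2d\delta$ for some $j$. $\square$

We also need a variant of the subsequence argument of Maingé [11].

**Lemma 2.3.** Let $E_i\ge0$, $\beta_i>0$, $\sum\beta_i=\infty$, $E_{i+1}\le E_i-\beta_iD_i$ and $\limsup(E_{i+1}-E_i)\le0$. Suppose that $E_{i_k}\to0$ along every subsequence with $\limsup D_{i_k}\le0$. Then $E_i\to0$.

*Proof.* Fix $\delta>0$. By the hypotheses, there are $\eta>0$ and $N$ such that, for $i\ge N$, we have $E_{i+1}\le E_i+\delta$, and $E_i\ge\delta$ implies $D_i\ge\eta$. Since $\sum\beta_i=\infty$, some $n\ge N$ satisfies $E_n<\delta$. Induction gives $E_i<2\delta$ for all $i\ge n$. $\square$

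**Definition 2.4.** The mapping $V$ is *rigid at* $u\in\mathcal H$ if every bounded sequence $\{a_k\}$ with
$$Ga_k\to Gu,\qquad\langle Gu,a_k-u\rangle\to0 \tag{2.2}$$
converges strongly to $u$. We consider two properties:

- **(R)** $V$ is rigid at every $u$ with $Vu\ne u$.
- **(D)** Every bounded sequence with $Ga_k\to0$ has a strongly convergent subsequence.

Property (D) is demicompactness at zero in the sense of Petryshyn [17].

**Lemma 2.5.** Suppose that $V$ is rigid at a fixed point $p$. Then for each $v\in\mathcal H$ there is $R>0$ such that $\langle Gx,x-v\rangle>\frac18\|Gx\|^2$ whenever $\|x-v\|\ge R$.

*Proof.* By rigidity, $\delta=\inf_{\|e\|=1}\|G(p+e)\|>0$. Let $x=p+te$ with $t\ge1$ and $\|e\|=1$. Monotonicity and (2.1) give $\langle Gx,e\rangle\ge\langle G(p+e),e\rangle\ge\delta^2/2$. Also $\langle Gx,x-p\rangle\ge\frac12\|Gx\|^2$. Therefore
$$\langle Gx,x-v\rangle\ge\frac{\delta^2t}{4}+\frac14\|Gx\|^2-\|Gx\|\|p-v\|\ge\frac{\delta^2t}{4}+\frac18\|Gx\|^2-2\|p-v\|^2,$$
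which proves the claim for large $t$. $\square$

We work under the assumptions of [20] on $f$, with a weaker assumption on $V$.

**Condition 2.6.**

- (A1) $f$ is pseudomonotone on $\mathcal K$, and $S\neq\emptyset$.
- (A2) $f$ is of Lipschitz type with constants $c_1,c_2$.
- (A3) $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $\mathcal K$ for each $y\in\mathcal K$.
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in\mathcal H$.
- (A5) $V$ is nonexpansive.

Minty's argument gives $S=\{u\in\mathcal K:f(y,u)\le0\ \forall y\in\mathcal K\}$. One inclusion is (A1). For the other, put $y_t=u+t(y-u)$ with $0<t\le1$. Then $0=f(y_t,y_t)\le tf(y_t,y)$, and (A3) gives $f(u,y)\ge0$. Thus $S$ is closed and convex. The set of selected solutions is
$$\Gamma=\{u:u=P_SV(u)\}=\{u\in S:\langle Gu,v-u\rangle\ge0\ \ \forall v\in S\}.$$
We also put $\Omega=S\cap\operatorname{Fix}V$, which is closed and convex.

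## 3. Main results

We study (1.2) with one optional additional term.

**Algorithm 3.1.**

**Initialization.** Choose $x_0,x_1\in\mathcal H$ and set $i=1$.

**Step 1.** Compute
$$w_i=\alpha_iV(x_i)+(1-\alpha_i)x_i+\theta_i(x_i-x_{i-1})+\alpha_i\varepsilon_i(x_0-x_i),$$
$$y_i=\operatorname{prox}_{\lambda_if(w_i,\cdot)}(w_i).$$

**Step 2.** Compute $z_i=\operatorname{prox}_{\lambda_if(y_i,\cdot)}(w_i)$.

**Step 3.** Put $x_{i+1}=(1-\tau)w_i+\tau z_i$, increase $i$ by one and go to Step 1.

We do not stop when $y_i=w_i$, since such a point lies in $S$ but need not lie in $\Gamma$.

**Condition 3.2.** Let $c=\max\{c_1,c_2\}$.

- (i) $\alpha_i\in(0,1]$, $\alpha_i\to0$ and $\sum\alpha_i=\infty$.
- (ii) $0\le\theta_i\le\theta_{i+1}\le\theta<\frac13$ and $\tau\in(0,\frac12]$.
- (iii) $0<\inf\lambda_i\le\bar\lambda:=\sup\lambda_i<\frac1{2c}$.
- (iv) Either $\varepsilon_i\equiv0$ (the *plain* method), or $\varepsilon_i\in(0,1]$, $\varepsilon_i\to0$ and $\sum\alpha_i\varepsilon_i=\infty$ (the *anchored* method).

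The plain method is (1.2). The idea of a second, weaker anchor comes from hierarchical fixed point methods [12, 13]. One may always take $\varepsilon_i=(1+\sum_{j\le i}\alpha_j)^{-1}$.

Put $\theta_0=0$, $\gamma=\frac13-\theta$, $\kappa=\tau(1-2\bar\lambda c)$ and
$$\Delta_i=x_i-x_{i-1},\qquad d_i=Gx_i+\varepsilon_i(x_i-x_0),\qquad\rho_i=\|w_i-y_i\|^2+\|z_i-y_i\|^2.$$
Thus $w_i=x_i+\theta_i\Delta_i-\alpha_id_i$. As in [1, 19, 20], we use an inertial energy, namely
$$E_i(v)=\|x_i-v\|^2-\theta_{i-1}\|x_{i-1}-v\|^2+\tfrac23\|\Delta_i\|^2.$$
Since $\|x_{i-1}-v\|^2\le2\|x_i-v\|^2+2\|\Delta_i\|^2$, we have
$$\tfrac13\|x_i-v\|^2\le E_i(v)\le\|x_i-v\|^2+\|\Delta_i\|^2. \tag{3.1}$$

**Lemma 3.3.** Assume Conditions 2.6 and 3.2. For each $v\in S$,
$$E_{i+1}(v)\le E_i(v)-\alpha_iD_i(v), \tag{3.2}$$
where
$$D_i(v)=\frac{2\gamma\|\Delta_i\|^2+\kappa\rho_i}{\alpha_i}+2\langle d_i,x_i-v\rangle-\frac{\alpha_i}{\gamma}\|d_i\|^2. \tag{3.3}$$

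*Proof.* Apply Lemma 2.1 to $y_i$ with test point $z_i$, and to $z_i$ with test point $y\in\mathcal K$. Together with (A2), this gives
$$\lambda_if(y_i,y)\ge\langle w_i-z_i,y-z_i\rangle+\langle w_i-y_i,z_i-y_i\rangle-\lambda_ic\rho_i. \tag{3.4}$$
For $y=v$ the left side is nonpositive. Expanding the inner products, we get
$$\|z_i-v\|^2\le\|w_i-v\|^2-(1-2\lambda_ic)\rho_i.$$
By Step 3,
$$\|x_{i+1}-v\|^2=(1-\tau)\|w_i-v\|^2+\tau\|z_i-v\|^2-\tfrac{1-\tau}{\tau}\|x_{i+1}-w_i\|^2.$$
As $\tau\le\frac12$, it follows that
$$2\langle x_{i+1}-w_i,x_{i+1}-v\rangle=\|x_{i+1}-w_i\|^2+\|x_{i+1}-v\|^2-\|w_i-v\|^2\le-\kappa\rho_i. \tag{3.5}$$
Write $s_i=\|x_i-v\|^2$. We have $x_{i+1}-w_i=\Delta_{i+1}-\theta_i\Delta_i+\alpha_id_i$ and
$$\begin{aligned}
2\langle\Delta_{i+1},x_{i+1}-v\rangle&=s_{i+1}-s_i+\|\Delta_{i+1}\|^2,\\
2\langle\Delta_i,x_{i+1}-v\rangle&\le s_i-s_{i-1}+2\|\Delta_i\|^2+\|\Delta_{i+1}\|^2.
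\end{aligned}$$
Substituting in (3.5) and using $\theta_{i-1}\le\theta_i\le\theta$, we obtain
$$E_{i+1}(v)-E_i(v)\le-\gamma\|\Delta_{i+1}\|^2-2\gamma\|\Delta_i\|^2-\kappa\rho_i-2\alpha_i\langle d_i,x_{i+1}-v\rangle.$$
Finally, $-\gamma\|\Delta_{i+1}\|^2-2\alpha_i\langle d_i,\Delta_{i+1}\rangle\le\alpha_i^2\|d_i\|^2/\gamma$. $\square$

**Lemma 3.4.** Assume Conditions 2.6 and 3.2. The sequence $\{x_i\}$ is bounded in each of the following cases: $\mathcal K$ is bounded; $V$ is rigid at a fixed point; $\Omega\ne\emptyset$.

*Proof.* Fix $v\in S$, with $v\in\Omega$ in the third case, and write $E_i=E_i(v)$. There is a constant $C_0$ with $\|d_i\|\le C_0(1+\|x_i-v\|)$.

If $\mathcal K$ is bounded, then $y_i,v\in\mathcal K$ gives
$$\|x_i-v\|\le\|\Delta_i\|+\alpha_i\|d_i\|+\sqrt{\rho_i}+\operatorname{diam}\mathcal K.$$
Hence $E_i\le C_1(1+2\gamma\|\Delta_i\|^2+\kappa\rho_i)$ for some $C_1\ge1$ and all large $i$. By (3.1)–(3.3), there is $C_2$ such that, for large $i$,
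$$E_{i+1}\le E_i-\frac{E_i}{C_1}+1+C_2\alpha_i(1+E_i)\le\Big(1-\frac1{2C_1}\Big)E_i+2.$$
Thus $\{E_i\}$ is bounded.

In the other two cases, Lemma 2.5 or (2.1) provides $R\ge\|x_0-v\|$ such that $\langle Gx,x-v\rangle\ge\frac18\|Gx\|^2$ for $\|x-v\|\ge R$. For such $x$ we also have $\langle x-x_0,x-v\rangle\ge\frac12\|x-x_0\|^2$. Hence $\|x_i-v\|\ge R$ implies $\langle d_i,x_i-v\rangle\ge\frac1{16}\|d_i\|^2$, and so $E_{i+1}\le E_i$ once $\alpha_i\le\gamma/8$. If $\|x_i-v\|<R$, then
$$E_{i+1}\le E_i-2\gamma\|\Delta_i\|^2+C_3$$
for a constant $C_3>0$. So, for large $i$, we always have $E_{i+1}\le E_i+C_3$. By (3.1), we also have $E_{i+1}\le E_i$ whenever $E_i\ge R^2+C_3/(2\gamma)$. Again $\{E_i\}$ is bounded, and (3.1) finishes the proof. $\square$

**Lemma 3.5.** Assume Conditions 2.6 and 3.2. Let $\{x_i\}$ be bounded and let $v\in S$.

(i) $\limsup(E_{i+1}(v)-E_i(v))\le0$ and $\liminf D_i(v)\le0$.

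(ii) If $\limsup_kD_{i_k}(v)\le0$, then $\Delta_{i_k}\to0$, all weak cluster points of $\{x_{i_k}\}$ lie in $S$, and $\limsup_k\langle Gx_{i_k},x_{i_k}-v\rangle\le0$.

(iii) If $\{x_i\}$ converges strongly, its limit lies in $\Gamma$.

*Proof.* (i) The sequence $\{D_i(v)\}$ is bounded below, so the first claim follows from (3.2). The second follows from (3.2), $E_i(v)\ge0$ and $\sum\alpha_i=\infty$.

(ii) The last two terms of (3.3) sum to $2\langle Gx_i,x_i-v\rangle+o(1)$, which is bounded. This gives the last claim and shows that $\|\Delta_{i_k}\|^2+\rho_{i_k}=O(\alpha_{i_k})$. Hence $w_{i_k},y_{i_k},z_{i_k}$ differ from $x_{i_k}$ by null sequences. By (3.4) and $\inf\lambda_i>0$, we get $\liminf_kf(y_{i_k},y)\ge0$ for each $y\in\mathcal K$. By (A3), every weak cluster point lies in $S$.

(iii) Let $x_i\to x^*$. Parts (i) and (ii), applied to each $v\in S$, give $x^*\in S$ and $\langle Gx^*,x^*-v\rangle\le0$. $\square$

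We can now prove the convergence theorem.

**Theorem 3.6.** Assume Conditions 2.6 and 3.2, and let $\{x_i\}$ be generated by Algorithm 3.1.

**(a)** Suppose that $\mathcal K$ is bounded or that $V$ is rigid at a fixed point. Then $\Gamma\ne\emptyset$. Both the plain and the anchored method converge strongly to $u$, provided that
$$\Gamma=\{u\}\quad\text{and}\quad\big(a_k\rightharpoonup u,\ Ga_k\to Gu\ \Longrightarrow\ a_k\to u\big). \tag{3.6}$$
Condition (3.6) holds whenever $V$ is rigid at a point $u\in\Gamma$.

**(b)** Suppose that $\Omega\ne\emptyset$. Then $\Gamma=\Omega$, and the anchored method converges strongly to $P_\Omega x_0$. If (D) holds, the plain method converges strongly to a point of $\Omega$.

*Proof.* (a) If $\mathcal K$ is bounded, Browder's theorem applied to $P_SV$ gives $\Gamma\ne\emptyset$. Otherwise fix $v\in S$, take $R$ from Lemma 2.5, and let $C=\{x\in S:\|x-v\|\le R\}$. A fixed point $u$ of $P_CV$ satisfies $\langle Gu,y-u\rangle\ge0$ for all $y\in C$. Taking $y=v$ shows that $\|u-v\|<R$. By convexity the inequality extends to all $y\in S$, so $u\in\Gamma$.

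Suppose that $V$ is rigid at $u\in\Gamma$. For $x\in\Gamma$, the left side of (2.1) is nonpositive and both terms on the right are nonnegative. Hence the constant sequence $a_k=x$ satisfies (2.2), and $x=u$. The implication in (3.6) is immediate from rigidity.

Now assume (3.6). By Lemma 3.4, $\{x_i\}$ is bounded. Consider a subsequence with $\limsup D_{i_k}(u)\le0$. By Lemma 3.5(ii), its weak cluster points lie in $S$, so $\liminf\langle Gu,x_{i_k}-u\rangle\ge0$. Lemma 3.5(ii) and (2.1) then give
$$Gx_{i_k}\to Gu,\qquad\langle Gu,x_{i_k}-u\rangle\to0.$$
If $x^*$ is a weak cluster point of $\{x_{i_k}\}$, then $Gx^*=Gu$ by Lemma 2.2(ii). Thus
$$\langle Gx^*,v-x^*\rangle=\langle Gu,v-u\rangle\ge0,\qquad\forall v\in S.$$
So $x^*\in\Gamma=\{u\}$ and $x_{i_k}\rightharpoonup u$. By (3.6), $x_{i_k}\to u$. As $\Delta_{i_k}\to0$, we get $E_{i_k}(u)\to0$. Lemma 2.3 with $\beta_i=\alpha_i$, together with (3.1), yields $x_i\to u$.

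(b) Clearly $\Omega\subset\Gamma$. If $v\in\Omega$ and $x\in\Gamma$, then $\frac12\|Gx\|^2\le\langle Gx,x-v\rangle\le0$. Hence $\Gamma=\Omega$. The sequence $\{x_i\}$ is bounded by Lemma 3.4.

Let $v\in\Omega$. Along any subsequence with $\limsup D_{i_k}(v)\le0$, Lemmas 3.5(ii) and 2.2 give
$$\Delta_{i_k}\to0,\qquad Gx_{i_k}\to0,\qquad\text{all weak cluster points of }\{x_{i_k}\}\text{ lie in }\Omega. \tag{3.7}$$
Moreover, $2\langle Gx_i,x_i-v\rangle\ge\|Gx_i\|^2$ and $\|d_i\|^2\le2\|Gx_i\|^2+2\varepsilon_i^2\|x_i-x_0\|^2$. So, once $\alpha_i\le\gamma/2$,
$$D_i(v)\ge2\varepsilon_i\langle x_i-x_0,x_i-v\rangle-\frac{2\alpha_i\varepsilon_i^2}{\gamma}\|x_i-x_0\|^2. \tag{3.8}$$

**Case 1: the plain method.** By Lemma 3.5(i), (3.7) and (D), some subsequence converges strongly to a point $x^*\in\Omega$, and $E_i(x^*)\to0$ along it. By (3.8) and (3.2), $\{E_i(x^*)\}$ is eventually nonincreasing. Hence $x_i\to x^*$.

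**Case 2: the anchored method.** Take $v=P_\Omega x_0$ and a subsequence with $\limsup D_{i_k}(v)/\varepsilon_{i_k}\le0$. Then (3.7) holds, and so $\liminf\langle v-x_0,x_{i_k}-v\rangle\ge0$. By (3.8),
$$\limsup_k\big(\|x_{i_k}-v\|^2+\langle v-x_0,x_{i_k}-v\rangle\big)\le0.$$
Thus $E_{i_k}(v)\to0$. Lemma 2.3, applied with $\beta_i=\alpha_i\varepsilon_i$ and $D_i=D_i(v)/\varepsilon_i$, gives $x_i\to v$. $\square$

We turn to necessity. Let $\mathcal F$ be the set of convex Lipschitz functions on $\mathcal H$. For $\varphi\in\mathcal F$ and bounded $\mathcal K$, the bifunction
$$f_\varphi(x,y)=\varphi(y)-\varphi(x)$$
satisfies (A1)–(A4) with arbitrary $c_1,c_2>0$. Here $S=\arg\min_{\mathcal K}\varphi$ and $y_i=z_i=\operatorname{prox}_{\lambda_i\varphi}(w_i)$. We write $\Gamma_\varphi$ for the corresponding set $\Gamma$.

A *continuous method* on $\mathcal K$ is a sequence of mappings $X_i:\mathcal F\to\mathcal H$, each continuous with respect to uniform convergence on $\mathcal K$. It may depend on $V$ and $\mathcal K$ in any way. Lemma 2.1 gives
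$$\|\operatorname{prox}_{\lambda\varphi}(w)-\operatorname{prox}_{\lambda\psi}(w)\|^2\le2\lambda\sup_{\mathcal K}|\varphi-\psi|.$$
Hence Algorithm 3.1, with fixed starting points and parameter sequences, is a continuous method.

**Theorem 3.7.** Suppose that the nonexpansive mapping $V$ does not satisfy (R). Then there is a bounded closed convex set $\mathcal K$ with the following property. For every continuous method on $\mathcal K$, there is $\varphi\in\mathcal F$ such that $\{X_i(\varphi)\}$ does not converge strongly to a point of $\Gamma_\varphi$.

*Proof.* **Step 1.** We construct a bounded sequence $\{v_k\}$ that does not converge strongly and satisfies
$$\inf_{j>k}\langle Gv_k,v_j-v_k\rangle>0,\qquad\forall k. \tag{3.9}$$
Since (R) fails, there are $u$ with $g=Gu\ne0$ and a bounded sequence satisfying (2.2) with $\inf\|a_k-u\|>0$. We may assume that $a_k\rightharpoonup b$. If $b\ne u$, then Lemma 2.2(ii) allows us to replace every $a_k$ by $b$. So either $a_k\equiv b\ne u$, or $a_k\rightharpoonup u$.

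Let $t_k=\frac13$ for odd $k$ and $t_k=\frac23$ for even $k$, and put $m_k=(1-t_k)u+t_ka_k$. By Lemma 2.2(iii), $Gm_k\to g$. Choose $\delta_k>0$ with $\delta_k\to0$ and
$$\|Ga_k-g\|+\|Gm_k-g\|+|\langle g,a_k-u\rangle|\le\delta_k^2.$$
Define $v_k=m_k-\delta_kg$ and the affine function $A_k(z)=\langle Gv_k-g,z-v_k\rangle$. As $\|Gv_k-g\|=O(\delta_k)$, we have
$$(1-t_k)A_k(u)+t_kA_k(a_k)=A_k(m_k)=O(\delta_k^2).$$
By monotonicity, $A_k(u)\le0$ and $A_k(a_k)\le\langle Ga_k-g,a_k-v_k\rangle=O(\delta_k^2)$. Both weights are at least $\frac13$, so $A_k(u)$ and $A_k(a_k)$ are $O(\delta_k^2)$. Consequently, uniformly for $z$ in the segment $[u,a_k]$,
$$\langle Gv_k,z-v_k\rangle=A_k(z)+\langle g,z-m_k\rangle+\delta_k\|g\|^2=\delta_k\|g\|^2+O(\delta_k^2).$$
In both cases, all weak cluster points of $\{v_j\}$ lie in $[u,a_k]$. Hence $\liminf_j\langle Gv_k,v_j-v_k\rangle>0$ for each large $k$. We can therefore select a subsequence, with indices of alternating parity, that satisfies (3.9).

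If $a_k\equiv b$, this subsequence has two distinct cluster points. If $a_k\rightharpoonup u$, it converges weakly but not strongly to $u$.

**Step 2.** Let $C_k$ be the closed convex hull of $\{v_j:j\ge k\}$, and let $\mathcal K=C_1$. Since $C_{k+1}$ is weakly compact, $C_k=\operatorname{conv}(\{v_k\}\cup C_{k+1})$. By monotonicity and (3.9),
$$\langle Gz,z-v_k\rangle\ge\langle Gv_k,z-v_k\rangle>0,\qquad\forall z\in C_k\setminus\{v_k\}.$$
Thus $\Gamma_\varphi=\{v_k\}$ whenever $\arg\min_{\mathcal K}\varphi=C_k$.

**Step 3.** We finish with a gliding hump argument. Suppose that a continuous method converges strongly to a point of $\Gamma_\varphi$ for every $\varphi\in\mathcal F$. Put $\sigma_1=1$ and $N_0=0$. Given $\sigma_1,\dots,\sigma_k>0$, let
$$\varphi_k=\sum_{j\le k}\sigma_j\operatorname{dist}(\cdot,C_j).$$
Its set of minimizers is $C_k$, so there is $N_k>N_{k-1}$ with $\|X_{N_k}(\varphi_k)-v_k\|<1/k$. By continuity, there is $\eta_k>0$ such that this inequality persists for all $\varphi\in\mathcal F$ with $\sup_{\mathcal K}|\varphi-\varphi_k|\le\eta_k$. Choose $0<\sigma_{k+1}\le\sigma_k/2$ with $2\sigma_{k+1}\operatorname{diam}\mathcal K\le\eta_k$.

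The function $\varphi=\sum_{j\ge1}\sigma_j\operatorname{dist}(\cdot,C_j)$ belongs to $\mathcal F$, and $\sup_{\mathcal K}|\varphi-\varphi_k|\le\eta_k$ for every $k$. Hence $X_{N_k}(\varphi)-v_k\to0$. So $\{X_i(\varphi)\}$ does not converge strongly, a contradiction. $\square$

The next proof uses a path that turns through infinitely many coordinate planes. This idea comes from the counterexamples of Genel and Lindenstrauss [6], Güler [7] and Hundal [9]; see also [5]. Here we must confine the path to a region in which the given mapping $G$ is negligible.

**Theorem 3.8.** Suppose that the nonexpansive mapping $V$ does not satisfy (D). Let $\theta_i=\varepsilon_i=0$, $\tau\in(0,\frac12]$, $\alpha_i\in(0,1]$ and $0<\inf\lambda_i\le\bar\lambda=\sup\lambda_i<\infty$. Then there are a closed ball $\mathcal K$, a function $\varphi\in\mathcal F$ and a starting point for which Algorithm 3.1, applied to $f_\varphi$, does not converge strongly.

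*Proof.* There is a sequence with $Ga_k\to0$, $a_k\rightharpoonup u$ and $\|a_k-u\|\to r>0$. By Lemma 2.2(ii), $Gu=0$. After a translation we may assume that $u=0$. Applying the Gram–Schmidt process to a sufficiently sparse subsequence, and relabeling, we obtain an orthonormal sequence with $\|a_k-re_k\|\to0$. Thus $G(re_k)\to0$. Put
$$Q_k=\operatorname{conv}\{0,re_k,re_{k+1}\},\qquad\eta_k=\sup_{x\in Q_k}\|Gx\|.$$
By Lemma 2.2(iii), passing to a subsequence of $\{e_k\}$ makes $\{\eta_k\}$ smaller than any prescribed positive sequence. The scalars and step counts defined in Steps 1–3 are the same for every orthonormal sequence, so we postpone this choice to Step 4.

**Step 1: a polygon.** For each $k\ge1$, divide the quarter circle from $e_k$ to $e_{k+1}$ into $2^{k+4}$ equal arcs. List all division points in order as $q_1=e_1,q_2,\dots$, and let $\omega_m$ be the angle between $q_m$ and $q_{m+1}$. Define
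$$r_1=\frac r2,\qquad r_{m+1}=r_m\frac{\cos2\omega_m}{\cos\omega_m},\qquad p_m=r_mq_m,\qquad h_m=p_m-p_{m+1}.$$
Since $1-2\omega_m^2\le r_{m+1}/r_m<1$ and $\sum2\omega_m^2=\pi^2/32<\frac12$, we have $r/4\le r_m\le r/2$. The edges $[p_m,p_{m+1}]$ belonging to the $k$th quarter circle lie in $Q_k$.

We claim that
$$\langle h_m,p_{m+1}-p_j\rangle\ge\mu_m:=(r_{m+1}-r_{m+2})\langle h_m,q_{m+1}\rangle>0,\qquad\forall j\ge m+2. \tag{3.10}$$
Let the $m$th edge belong to the $k$th quarter circle. For a point $q$ of this quarter circle at angle $\psi\ge0$ beyond $q_{m+1}$,
$$\langle h_m,q\rangle=r_m\cos(\psi+\omega_m)-r_{m+1}\cos\psi=r_m\tan\omega_m\,\sin(\omega_m-\psi).$$
This is positive for $\psi=0$ and nonpositive for $\psi\ge\omega_m$. Now project $p_j$ onto $\operatorname{span}\{e_k,e_{k+1}\}$. If $q_{m+1}\ne e_{k+1}$, the projection is a nonnegative multiple of a point $q$ with $\psi\ge\omega_m$, so $\langle h_m,p_j\rangle\le0$. If $q_{m+1}=e_{k+1}$, the projection is $tq_{m+1}$ with $t\le r_{m+2}$. In both cases (3.10) follows.

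**Step 2: a convex function.** Choose $\sigma_m>0$ decreasing so fast that, with $F_m=\sum_{j\ge m}\sigma_j\|h_j\|^2$,
$$F_{m+1}\le\sigma_m\mu_m,\qquad r\sigma_{m+1}\|h_{m+1}\|\le\sigma_m\|h_m\|^2,\qquad2\bar\lambda\sum_m\sigma_m\|h_m\|\le\frac r{16}. \tag{3.11}$$
Let $\ell_m(x)=F_m+\sigma_m\langle h_m,x-p_m\rangle$ and $\varphi=\sup_m\ell_m$. Then $\varphi\in\mathcal F$. By (3.10) and (3.11):

- for $j\in\{m,m+1\}$, we have $\ell_m(p_j)=F_j$;
- for $j\ge m+2$, we have $\ell_m(p_j)\le F_{m+1}-\sigma_m\mu_m\le0\le F_j$;
- for $j<m$, we have $\ell_m(p_j)\le F_m+r\sigma_m\|h_m\|\le F_{m-1}\le F_j$.

Hence $\varphi(p_j)=F_j$ for all $j$. By convexity, $\varphi=\ell_m$ on $[p_m,p_{m+1}]$, so $\sigma_mh_m$ is a subgradient of $\varphi$ at every point of this edge. Let $\mathcal K=\{x:\|x\|\le r\}$ and $T_i=(1-\tau)I+\tau\operatorname{prox}_{\lambda_i\varphi}$.

**Step 3: an approximate orbit.** Put $\tilde x_1=p_1$. Given $\tilde x_i=p_m-sh_m$ with $s\in[0,1)$, define
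$$\tilde x_{i+1}=\begin{cases}\tilde x_i-\tau\lambda_i\sigma_mh_m,&\text{if }s+\lambda_i\sigma_m\le1,\\ p_{m+1},&\text{otherwise}.\end{cases}$$
In the first case, $\tilde x_i-\lambda_i\sigma_mh_m$ lies on the $m$th edge and hence equals $\operatorname{prox}_{\lambda_i\varphi}(\tilde x_i)$. Thus $\tilde x_{i+1}=T_i\tilde x_i$.

In the second case, $\|\tilde x_{i+1}-\tilde x_i\|\le\bar\lambda\sigma_m\|h_m\|$. The same bound holds for $\|T_i\tilde x_i-\tilde x_i\|$, because $\tilde x_i=\operatorname{prox}_{\lambda_i\varphi}(\tilde x_i+\lambda_i\sigma_mh_m)$.

Since $\inf\lambda_i>0$, each edge is traversed in finitely many steps, and the second case occurs exactly once per edge. By (3.11),
$$\sum_i\|\tilde x_{i+1}-T_i\tilde x_i\|\le\frac r{16}.$$
Let $n_k<\infty$ be the number of steps spent on the edges of the $k$th quarter circle.

**Step 4: the true orbit.** Choose the orthonormal sequence so that $\sum n_k\eta_k\le r/16$, and take $x_0=x_1=p_1$. The algorithm reads $x_{i+1}=T_i((1-\alpha_i)x_i+\alpha_iVx_i)$, and the right side is nonexpansive in $x_i$. Therefore
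$$\|x_{i+1}-\tilde x_{i+1}\|\le\|x_i-\tilde x_i\|+\alpha_i\|G\tilde x_i\|+\|T_i\tilde x_i-\tilde x_{i+1}\|.$$
Summation gives $\|x_i-\tilde x_i\|\le r/8$ for all $i$. For every $k$, the sequence $\{\tilde x_i\}$ visits a multiple of $e_k$ of norm at least $r/4$. The corresponding iterates $x_i$ are at mutual distance at least $(\sqrt2-1)r/4$. Hence $\{x_i\}$ is not a Cauchy sequence. $\square$

We now state the characterization. A *problem* is a pair $(f,\mathcal K)$ satisfying (A1)–(A4). A *run* is a sequence generated by Algorithm 3.1 from any starting points, with any parameters satisfying Condition 3.2.

**Theorem 3.9.** Let $V:\mathcal H\to\mathcal H$ be nonexpansive.

**(i)** Every plain run on every problem with bounded $\mathcal K$ converges strongly if and only if $V$ satisfies (R) and (D).

**(ii)** Every anchored run on every problem with bounded $\mathcal K$ converges strongly if and only if $V$ satisfies (R).

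**(iii)** The following are equivalent:

- for every problem, with $\mathcal K$ bounded or not, the equation $u=P_SV(u)$ has a unique solution and every plain run converges strongly to it;
- $V$ has a fixed point and is rigid at every point of $\mathcal H$.

In (i) and (ii), all limits lie in $\Gamma$.

*Proof.* The last assertion is Lemma 3.5(iii).

Let $\mathcal K$ be bounded and assume (R). By Theorem 3.6(a), there is $u\in\Gamma$. If $Gu\ne0$, then $V$ is rigid at $u$ and Theorem 3.6(a) gives convergence. If $Gu=0$, then $\Omega\ne\emptyset$ and Theorem 3.6(b) applies. This proves sufficiency in (i) and (ii). Necessity of (R) follows from Theorem 3.7 and Lemma 3.5(iii). Necessity of (D) in (i) is Theorem 3.8.

In (iii), the second statement implies the first by Theorem 3.6(a). Conversely, assume the first. Taking $f=0$ and $\mathcal K=\mathcal H$ shows that $\operatorname{Fix}V=\{p\}$ for some $p$. By (i), (R) and (D) hold. If $\{a_k\}$ is bounded and $Ga_k\to0$, then by (D) every subsequence has a further subsequence converging to a fixed point, which must be $p$. Hence $V$ is also rigid at $p$. $\square$

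**Remark 3.10.** (i) By Theorems 3.7 and 3.9(ii), the anchored method succeeds on all bounded feasible sets for every nonexpansive $V$ for which continuous methods can do so.

(ii) The necessity statements concern guarantees for a whole class of problems. They do not exclude convergence on a particular problem. The counterexample for (D) is constructed only for $\theta_i\equiv0$.

(iii) No lower bound on $\lambda_i$ is stated in [20], but some restriction is needed. Take $\mathcal H=\mathcal K=\mathbb R$, $f(x,y)=y^2-x^2$, $V\equiv1$, $x_0=x_1=1$, $\theta_i=0$ and $\lambda_i=\alpha_i=\frac1{i+1}$. If the iterates of (1.2) tended to the solution $0$, then $x_{i+1}-x_i=\alpha_i(1+o(1))$, which contradicts $\sum\alpha_i=\infty$. Vanishing parameters in related resolvent schemes are studied in [18].

**Example 3.11.** (i) *Meir–Keeler contractions*, and in particular all contractions, satisfy the conditions in Theorem 3.9(iii). They have a fixed point [14]. Suppose that $\{a_k\}$ is bounded, $Ga_k\to Gu$ and $\|a_k-u\|\ge2s>0$. The Meir–Keeler condition provides $t\in(s,2s]$ such that $\|x-y\|=t$ implies $\|Vx-Vy\|<s$. The point $m_k\in[u,a_k]$ at distance $t$ from $u$ then satisfies $\|Gm_k-Gu\|\ge t-s$, contrary to Lemma 2.2(iii). Thus we recover [20, Theorem 3.8] for $\inf\lambda_i>0$, without the on-line rule and without monotonicity of $\{\alpha_i\}$.

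(ii) Let $Vx=Ux+b$, where $U$ is linear, $\|U\|\le1$ and $I-U$ is invertible. Then $V$ has a fixed point and is rigid everywhere, even if it is an isometry.

(iii) Let $B$ be the closed unit ball and let $V=I-P_B$, so that $G=P_B$. Rigidity is clear for $\|u\|<1$. For $\|u\|\ge1$, write $a_k=s_kP_Ba_k$ with $s_k=\max\{1,\|a_k\|\}$. Then (2.2) gives $s_k\to\|u\|$, and so $a_k\to u$. Theorem 3.9(iii) applies, although $G$ is not injective.

(iv) Let $V=P_B$ and $\dim\mathcal H=\infty$. Then (R) holds, since $x=Gx+Gx/\|Gx\|$ whenever $Gx\ne0$. Property (D) fails, since $\operatorname{Fix}V=B$. On bounded feasible sets the anchored method always converges strongly, while the plain method can fail.

(v) On $\ell_2$, let $Ve_k=(1-\frac1k)e_k$ define a linear mapping. Then $\|Vx-Vy\|<\|x-y\|$ for $x\ne y$, and $\Gamma$ is a singleton whenever $\mathcal K$ is bounded. However, $a_k=u+e_k$ shows that $V$ is nowhere rigid, so Theorem 3.7 applies. Uniqueness of the selected solution is therefore not enough.

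## 4. Application to data classification problem

Let $A\in\mathbb R^{P\times M}$ be the nonzero hidden layer matrix of an extreme learning machine, and let $T\in\mathbb R^P$ be the target vector. Training is modeled in [20] by
$$f(\Theta,\zeta)=\langle A^{\top}(A\Theta-T),\zeta-\Theta\rangle.$$
With $\mathcal K=\mathbb R^M$, conditions (A1)–(A4) hold with $c_1=c_2=\|A\|^2/2$, and $S$ is the set of least squares solutions. The choice $V(\Theta)=C\Theta$ with $0<C<1$ selects the solution of least Euclidean norm.

To favor a small $\ell_1$ norm instead, fix $\mu>0$ and use soft thresholding:
$$V(\Theta)_j=\operatorname{sign}(\Theta_j)\max\{|\Theta_j|-\mu,0\}.$$
This mapping is nonexpansive but not a contraction, and it is rigid at its fixed point $0$. Here $G=\nabla\Psi$ for the Huber function $\Psi(\Theta)=\sum_jh(\Theta_j)$, where $h(t)=t^2/2$ for $|t|\le\mu$ and $h(t)=\mu|t|-\mu^2/2$ otherwise. Hence $\Gamma=\arg\min_S\Psi$.

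If this minimizer $u$ is unique, then (3.6) holds because the dimension is finite. Under Condition 3.2, Theorem 3.6(a) shows that (1.2) converges to $u$. Since $\mu\|\Theta\|_1-M\mu^2/2\le\Psi(\Theta)\le\mu\|\Theta\|_1$, the limit has minimal squared training error and satisfies
$$\|u\|_1\le\min_{\Theta\in S}\|\Theta\|_1+\frac{M\mu}{2}.$$

## 5. Conclusions

Under Conditions 2.6 and 3.2, a nonexpansive mapping can replace the contraction in the theorem of Suantai et al. for all problems exactly when it has a fixed point and is rigid everywhere. On bounded feasible sets, the exact condition for guaranteed strong convergence is (R) together with (D) for the original method, and (R) alone for the anchored method. When (R) fails, no continuous method can guarantee strong convergence to a selected solution, even for convex minimization.
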